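# BayesCG under the Krylov prior: a short proof from orthogonal residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reid, Ipsen, Cockayne and Oates showed that under their Krylov prior, the Bayesian Conjugate Gradient method (BayesCG) returns the iterates of the Conjugate Gradient method (CG) as posterior means, and trailing parts of the prior covariance as posterior covariances. We derive this theorem from a single property of CG, the orthogonality of its residuals. Once the prior is expressed in terms of the steps between iterates, one telescoping identity gives the means, the covariances, the absence of breakdown, and the interpretation as conditional distributions. The argument requires no comparison of Krylov spaces, no eigenvectors of the prior, and no formula for Gaussian conditioning. It applies unchanged to any square matrix and any sequence of iterates with orthogonal residuals.

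## 1. Introduction

Consider a linear system

$$Ax_*=b \tag{1.1}$$

whose matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite. The Conjugate Gradient method (CG) [6] is usually stopped before it reaches $x_*$, and probabilistic linear solvers describe the remaining error by a distribution. Hennig [5] gave a probabilistic interpretation of CG. Cockayne, Oates, Ipsen and Girolami [2] introduced *BayesCG*, which conditions a Gaussian prior for $x_*$ on one linear observation per iteration.

For a general prior, the posterior means differ from the CG iterates. The main theorem of Reid, Ipsen, Cockayne and Oates [7, Theorem 3.3] states that under their *Krylov prior* the two agree, and that each iteration deletes one rank-one term from the covariance. This result justifies the CG-based implementation in [7], and is the starting point of the calibration studies [8, 9].

We know of two proofs, both in [7]. The first extends the theory of BayesCG to singular priors, shows that two families of Krylov spaces coincide, and then simplifies a block formula for the posterior. The second [7, Theorem SM3.1] obtains the means from a short induction, and refers to the first for the covariances. Both rest on an eigenvector relation between the prior and the CG search directions. A later calculation [8, Theorem 15] conditions on the CG directions, but takes them as given rather than showing that BayesCG generates them.

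### 1.1. Contributions and outline

We give a self-contained proof of [7, Theorem 3.3], for all positive weights in the prior and including the singular case. After stating the theorem (section 2), we argue as follows.

1. *BayesCG retraces every sequence with orthogonal residuals (sections 3.1 and 3.2).* The prior multiplies each step of the sequence by an independent Gaussian coefficient. The $m$th observation says that the $m$th coefficient equals one.
2. *The Krylov prior is of this form (section 3.3).* The reason is that the CG steps are multiples of the CG search directions. The error identity and the low-rank posteriors of [7] follow as well.

Section 3.4 compares the argument with earlier ones. The only classical input, the orthogonality and termination of the CG residuals, is proved in Appendix A.

### 1.2. Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_A^2\equiv x^TAx$. We write $\mathcal N(x,\Sigma)$ for the Gaussian distribution with mean $x$ and possibly singular covariance $\Sigma$. Empty sums are zero, and arithmetic is exact.

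## 2. Introduction to BayesCG under the Krylov prior

We recall the two algorithms (section 2.1) and state the theorem to be proved (section 2.2).

### 2.1. Recursions for BayesCG and CG

For symmetric $A$, Algorithm 2.1 is [7, Algorithm 2.1] and [8, Algorithm 1]. As in [2], we keep the transpose, so that the recursion can be written down for any square matrix.

> **Algorithm 2.1 (BayesCG).** Input: $A$, $b$, $x_0$, and a symmetric positive semi-definite $\Sigma_0$.
>
> Set $s_1=r_0=b-Ax_0$. For $m=1,2,\ldots$, as long as $r_{m-1}\ne0$, compute
> $$
> \begin{aligned}
> w_m&=\Sigma_0A^Ts_m,\qquad \eta_m=s_m^TAw_m,\qquad \alpha_m=\|r_{m-1}\|^2/\eta_m,\\
> x_m&=x_{m-1}+\alpha_mw_m,\\
> \Sigma_m&=\Sigma_{m-1}-w_mw_m^T/\eta_m,\\
> r_m&=r_{m-1}-\alpha_mAw_m,\\
> s_{m+1}&=r_m+\big(\|r_m\|^2/\|r_{m-1}\|^2\big)\,s_m.
> \end{aligned}
> $$

The updates preserve $r_m=b-Ax_m$. Dividing the last line by $\|r_m\|^2$ and summing shows that, as long as $r_0,\ldots,r_{m-1}$ are non-zero,

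$$s_m=\|r_{m-1}\|^2\sum_{i=0}^{m-1}\frac{r_i}{\|r_i\|^2}. \tag{2.1}$$

The $m$th *posterior* is the distribution of $X\sim\mathcal N(x_0,\Sigma_0)$ conditioned on the observations

$$s_i^TAX=s_i^Tb,\qquad 1\le i\le m. \tag{2.2}$$

As is standard for BayesCG, the directions $s_i$ are treated as fixed vectors; see [4, section 2.1] for a discussion. We use the usual version of the conditional distribution, the one that is continuous in the observed values. We do not assume that Algorithm 2.1 computes this distribution. For the priors considered here, that is part of what we prove.

To keep the two algorithms apart, we denote the CG iterates by $z_m$ and their residuals by $q_m=b-Az_m$.

> **Algorithm 2.2 (CG).** Input: symmetric positive definite $A$, $b$, and $x_0$.
>
> Set $z_0=x_0$ and $v_1=q_0=b-Ax_0$. For $m=1,2,\ldots$, as long as $q_{m-1}\ne0$, compute
> $$
> \begin{aligned}
> \gamma_m&=\|q_{m-1}\|^2/(v_m^TAv_m),\\
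> z_m&=z_{m-1}+\gamma_mv_m,\\
> q_m&=q_{m-1}-\gamma_mAv_m,\\
> v_{m+1}&=q_m+\big(\|q_m\|^2/\|q_{m-1}\|^2\big)\,v_m.
> \end{aligned}
> $$

Assume $x_0\neq x_*$, and let $K\equiv\dim\operatorname{span}\{r_0,Ar_0,A^2r_0,\ldots\}$ be the *grade* of $r_0=q_0$.

**Lemma 2.1 (Hestenes and Stiefel [6]).** *Algorithm 2.2 performs exactly $K$ iterations and ends with $z_K=x_*$. The residuals $q_0,\ldots,q_K$ are mutually orthogonal.*

*Proof.* See Appendix A. ∎

### 2.2. The Krylov prior and its posteriors

Set $\tilde v_j\equiv v_j/\|v_j\|_A$. Given arbitrary positive weights $\phi_1,\ldots,\phi_K$, write

$$V_{i:j}\equiv\begin{bmatrix}\tilde v_i&\cdots&\tilde v_j\end{bmatrix},\qquad \Phi_{i:j}\equiv\operatorname{diag}(\phi_i,\ldots,\phi_j).$$

**Definition 2.2 ([7, Definition 3.1]).** The *Krylov prior* is $\mathcal N(x_0,\Gamma_0)$ with

$$\Gamma_0\equiv V_{1:K}\Phi_{1:K}V_{1:K}^T=\sum_{j=1}^K\phi_j\tilde v_j\tilde v_j^T .$$

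**Theorem 2.3 ([7, Theorem 3.3]).** *With $\Sigma_0=\Gamma_0$, Algorithm 2.1 performs exactly $K$ iterations, without breakdown. Its means are the CG iterates, $x_m=z_m$ for $1\le m\le K$. Its covariances $\Gamma_m\equiv\Sigma_m$ are*

$$\Gamma_m=V_{m+1:K}\Phi_{m+1:K}V_{m+1:K}^T,\qquad 1\le m<K,$$

*and $\Gamma_K=0$. The $m$th posterior is $\mathcal N(x_m,\Gamma_m)$.*

*Proof.* See section 3.3. ∎

## 3. Prior distributions built from steps

We attach a prior to a sequence of iterates (section 3.1), determine its posteriors (section 3.2), specialize to CG (section 3.3), and relate the argument to earlier work (section 3.4). In sections 3.1 and 3.2, $A$ is any real square matrix, and the vectors $z_j$ need not come from CG.

### 3.1. Step priors

**Definition 3.1.** Vectors $z_0=x_0,z_1,\ldots,z_L\in\mathbb R^n$ have *orthogonal residuals* if the vectors $q_j\equiv b-Az_j$, $0\le j\le L$, are mutually orthogonal, and $q_j\ne0$ for $j<L$. Their *steps* are $d_j\equiv z_j-z_{j-1}$. A *step prior* for the sequence is a distribution $\mathcal N(x_0,\Sigma_0)$ with

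$$\Sigma_0=\sum_{j=1}^L\sigma_jd_jd_j^T,\qquad \sigma_1,\ldots,\sigma_L>0.$$

*Intuition.* A step prior is the distribution of

$$X=x_0+\sum_{j=1}^LZ_jd_j,\qquad Z_j\sim\mathcal N(0,\sigma_j)\ \text{independent}. \tag{3.1}$$

The iterate $z_m$ corresponds to $m$ coefficients equal to one, followed by zeros. BayesCG discovers these ones in order.

### 3.2. Step posteriors

**Theorem 3.2.** *Let $z_0,\ldots,z_L$ have orthogonal residuals. Under any step prior for this sequence, the first $L$ iterations of Algorithm 2.1 are well defined, and*

$$x_m=z_m,\qquad \Sigma_m=\sum_{j=m+1}^L\sigma_jd_jd_j^T,\qquad 0\le m\le L. \tag{3.2}$$

*The $m$th posterior is $\mathcal N(x_m,\Sigma_m)$.*

*Proof.* For $1\le m\le L$, set $p_m\equiv\sum_{i=0}^{m-1}q_i/\|q_i\|^2$. By orthogonality, $p_m^Tq_j$ equals $1$ for $j<m$ and $0$ for $j\ge m$. Since $Ad_j=q_{j-1}-q_j$,

$$p_m^TAd_j=\begin{cases}1,& j=m,\\ 0,& j\ne m.\end{cases} \tag{3.3}$$

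*Means and covariances.* Equation (3.2) holds for $m=0$. Suppose it holds through iteration $m-1<L$. Then $r_i=q_i\neq0$ for $i<m$, so (2.1) reads $s_m=\rho\,p_m$ with $\rho\equiv\|q_{m-1}\|^2>0$. By (3.3),

$$w_m=\sum_{j=1}^L\sigma_j\,(s_m^TAd_j)\,d_j=\rho\,\sigma_md_m,\qquad \eta_m=\rho^2\sigma_m>0.$$

Hence iteration $m$ adds $\alpha_mw_m=d_m$ to the mean, and subtracts $w_mw_m^T/\eta_m=\sigma_md_md_m^T$ from the covariance. This proves (3.2).

*Conditional distributions.* For $X$ in (3.1), equation (3.3) and $p_i^Tq_0=1$ give

$$p_i^T(b-AX)=1-Z_i .$$

Since $s_i$ is a non-zero multiple of $p_i$, conditioning on (2.2) is conditioning on $Z_1=\cdots=Z_m=1$. By independence, the other coefficients keep their distribution. The posterior is therefore the distribution of $z_m+\sum_{j>m}Z_jd_j$, which is $\mathcal N(x_m,\Sigma_m)$. ∎

### 3.3. Krylov posteriors

We return to CG, and deduce the main result (Theorem 2.3) and its two companions in [7] (Corollary 3.3).

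*Proof of Theorem 2.3.* By Lemma 2.1, the CG iterates $z_0,\ldots,z_K$ have orthogonal residuals. Their steps $d_j=\gamma_jv_j$ are non-zero multiples of $\tilde v_j$, so

$$\phi_j\tilde v_j\tilde v_j^T=\sigma_jd_jd_j^T\qquad\text{with}\quad\sigma_j\equiv\phi_j/\|d_j\|_A^2>0. \tag{3.4}$$

Thus the Krylov prior is a step prior, and Theorem 3.2 applies with $L=K$. The algorithm then stops because $r_K=q_K=0$. ∎

The input condition $x_*-x_0\in\operatorname{range}(\Gamma_0)$ imposed in [7] holds, since $x_*-x_0=d_1+\cdots+d_K$. The proof does not use it, and so truncated priors need no separate argument.

**Corollary 3.3 ([7, Remark 3.9 and Theorem 3.7]).**

1. *Let $1\le m<L\le K$. Under the prior $\mathcal N(x_0,V_{1:L}\Phi_{1:L}V_{1:L}^T)$, Algorithm 2.1 computes the $m$th posterior, which is $\mathcal N(z_m,V_{m+1:L}\Phi_{m+1:L}V_{m+1:L}^T)$.*
2. *Under the Krylov prior with $\phi_j=\gamma_j\|q_{j-1}\|^2$ for all $j$,*
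$$\operatorname{trace}(A\Gamma_m)=\|x_*-x_m\|_A^2,\qquad 0\le m\le K.$$

*Proof.* For the first claim, apply Theorem 3.2 and (3.4) to $z_0,\ldots,z_L$.

For the second, $\|d_j\|_A^2=\gamma_j^2v_j^TAv_j=\phi_j$, so every $\sigma_j$ equals one. Formula (2.1) also holds for $v_m$ and the $q_i$, hence $d_m$ is a multiple of $p_m$. By (3.3) the steps are $A$-orthogonal, and therefore

$$\operatorname{trace}(A\Gamma_m)=\sum_{j>m}\|d_j\|_A^2=\Big\|\sum_{j>m}d_j\Big\|_A^2=\|x_*-x_m\|_A^2. \qquad ∎$$

**Remark 3.4.** Orthogonality of the residuals is also necessary. Algorithm 2.1 produces orthogonal residuals under every prior for which it does not break down; see [7, section 2.2], or Lemma A.1 with $B=A\Sigma_0A^T$. Hence a sequence $z_0,\ldots,z_L$ consists of the BayesCG means for some prior if and only if it has orthogonal residuals.

### 3.4. Relation to existing proofs

Both proofs in [7] use the $A$-conjugacy of the CG directions to obtain the eigenvector relation

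$$\Gamma_0A\tilde v_m=\phi_m\tilde v_m. \tag{3.5}$$

The table lists the intermediate results that each proof of Theorem 2.3 uses, apart from classical properties of CG.

| Intermediate result | [7, Theorem 3.3] | [7, Theorem SM3.1] | Here |
|---|---|---|---|
| Equal Krylov spaces for $A$ and $A\Gamma_0A$, and matching of their bases | yes | no | no |
| Comparison with the prior covariance $A^{-1}$ | yes | no | no |
| Eigenvector relation (3.5) | yes | yes | no |
| Block conditioning formula for singular priors | yes | for the covariances | no |
| Agreement of that formula with Algorithm 2.1 | yes | for the covariances | no |
| Telescoping identity (3.3) | no | no | yes |

For the means alone, the induction in [7, Theorem SM3.1] is also elementary, and it is the closest predecessor of ours. It runs BayesCG and CG side by side, and uses (3.5) to cancel $\phi_m$ from the update. The gain here is that (3.3) settles the whole theorem, including its Bayesian meaning, without the general theory of [7, section 2]. It also does so from weaker input, since it never uses how the iterates were computed. The next example shows that the eigenvector relation is indeed dispensable.

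**Example 3.5.** Let

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad b=\begin{bmatrix}1\\0\end{bmatrix},\quad z_0=\begin{bmatrix}0\\0\end{bmatrix},\quad z_1=\begin{bmatrix}1\\1\end{bmatrix},\quad z_2=\begin{bmatrix}0\\1\end{bmatrix}.$$

The residuals are $(1,0)^T$, $(0,1)^T$ and $0$. With $\sigma_1=\sigma_2=1$, Algorithm 2.1 returns $z_1$ and $z_2$, with $\Sigma_1=\operatorname{diag}(1,0)$ and $\Sigma_2=0$. Yet $\Sigma_0A^Ts_1=(1,1)^T$ is not a multiple of $s_1=(1,0)^T$, and CG breaks down in its first iteration.

Several ingredients of our argument are known. For CG, formula (2.1) and the inner products $p_m^Tq_j$ appear, up to scaling, in Hestenes and Stiefel [6, section 5]. Ek and Forsgren [3] derive CG from the orthogonality of its residuals. Priors with independent coefficients along Krylov directions appear in [2, section 4.1] and [8, section 3.2], and Vyas, Hegde and Cockayne [9, section 3.1] use the CG steps as columns of a covariance factor.

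Bartels, Cockayne, Ipsen and Hennig [1, Proposition 8] realize a single iterate of any projection method as a posterior mean, with prescribed directions and zero posterior covariance. Theorem 3.2 instead realizes a whole sequence under one prior, with the directions that BayesCG chooses itself. We are not aware of an earlier statement of it.

## 4. Conclusion

The Krylov prior assigns independent random coefficients to the steps of CG. Because the residuals are orthogonal, each BayesCG observation reveals one coefficient and finds it equal to one. The corresponding step is added to the mean and removed from the covariance. Symmetry and positive definiteness of $A$ enter Theorem 2.3 only on the side of CG, to produce the iterates and normalize the directions.

## Appendix A. Proof of Lemma 2.1

For completeness, we prove the classical orthogonality of the residuals [6, Theorem 5:1] in a form that covers both algorithms.

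**Lemma A.1.** *Let $B\in\mathbb R^{n\times n}$ be symmetric, let $s_1=r_0$, and suppose that*

$$r_m=r_{m-1}-\frac{\|r_{m-1}\|^2}{s_m^TBs_m}Bs_m,\qquad s_{m+1}=r_m+\frac{\|r_m\|^2}{\|r_{m-1}\|^2}s_m,\qquad 1\le m\le L,$$

*with all denominators non-zero. Then $r_0,\ldots,r_L$ are mutually orthogonal.*

*Proof.* Set $p_j\equiv\sum_{i<j}r_i/\|r_i\|^2$ for $0\le j\le L$. As in (2.1), $s_j=\|r_{j-1}\|^2p_j$, so

$$r_{j-1}-r_j=\frac{Bp_j}{p_j^TBp_j},\qquad 1\le j\le L. \tag{A.1}$$

*Induction hypothesis.* Let $1\le m\le L$, and assume that $r_0,\ldots,r_{m-1}$ are mutually orthogonal, which is vacuous for $m=1$. Then $p_m^Tr_i=1$ for $i<m$, and $p_j^Tr_{m-1}=0$ for $j<m$.

*Induction step.* For $1\le j<m$, multiplying (A.1) by $p_m^T$ gives $p_m^TBp_j=0$. The symmetry of $B$ and (A.1) at index $m$ then give

$$p_j^Tr_m=p_j^Tr_{m-1}=0\quad(j<m),\qquad p_m^Tr_m=p_m^Tr_{m-1}-1=0.$$

Thus $r_m$ is orthogonal to each difference $p_{i+1}-p_i=r_i/\|r_i\|^2$, $0\le i<m$. ∎

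*Proof of Lemma 2.1.* The vectors $q_m$ and $v_m$ obey the recursion in Lemma A.1 with $B=A$. If $q_0,\ldots,q_{m-1}$ have been computed and are non-zero, then they are orthogonal, so $v_m\ne0$ by (2.1). Hence $v_m^TAv_m>0$, and iteration $m$ is well defined. Since $\mathbb R^n$ contains at most $n$ non-zero mutually orthogonal vectors, there is a first index $L$ with $q_L=0$, that is, $z_L=x_*$.

By (2.1), the $L$-dimensional space $W\equiv\operatorname{span}\{q_0,\ldots,q_{L-1}\}$ is also spanned by $v_1,\ldots,v_L$. It contains $r_0$, and it is invariant under $A$ because $Av_j=(q_{j-1}-q_j)/\gamma_j$. Conversely, the recursion shows that every $q_j$ is a polynomial in $A$ applied to $r_0$. Hence $W=\operatorname{span}\{r_0,Ar_0,\ldots\}$, and $L=K$. ∎

## References

Numbered items in [1, 4, 7, 8, 9] refer to the arXiv versions.

[1] S. Bartels, J. Cockayne, I. C. F. Ipsen, and P. Hennig, *Probabilistic linear solvers: a unifying view*, Stat. Comput., 29 (2019), pp. 1249–1263. arXiv:1810.03398.

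[2] J. Cockayne, C. J. Oates, I. C. F. Ipsen, and M. Girolami, *A Bayesian conjugate gradient method (with discussion)*, Bayesian Anal., 14 (2019), pp. 937–1012. arXiv:1801.05242.

[3] D. Ek and A. Forsgren, *An optimization derivation of the method of conjugate gradients*, arXiv:2011.02337, 2020.

[4] D. Hegde, M. Pförtner, and J. Cockayne, *Affine tracing: a new paradigm for probabilistic linear solvers*, arXiv:2605.10566, 2026.

[5] P. Hennig, *Probabilistic interpretation of linear solvers*, SIAM J. Optim., 25 (2015), pp. 234–260.

[6] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[7] T. W. Reid, I. C. F. Ipsen, J. Cockayne, and C. J. Oates, *BayesCG as an uncertainty aware version of CG*, with supplementary materials, arXiv:2008.03225, 2020.

[8] T. W. Reid, I. C. F. Ipsen, J. Cockayne, and C. J. Oates, *Statistical properties of BayesCG under the Krylov prior*, Numer. Math., 155 (2023), pp. 239–288. arXiv:2208.03885.

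[9] N. Vyas, D. Hegde, and J. Cockayne, *Randomised postiterations for calibrated BayesCG*, arXiv:2504.04247, 2025.
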